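\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\TT{\mathcal{T}}
\def\FF{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\pr}{pr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{conjecture}{Conjecture}

\begin{document}
\title{The Fast Infimal Convolution for Every Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the infimal convolution, the operation that replaces the ordinary convolution when one passes from Fourier-based discrepancies to Wasserstein distances.
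We prove that, on a grid with $n$ points in any fixed dimension $d$, the infimal convolution of an arbitrary array with an arbitrary convex or concave cost can be computed exactly in deterministic time $n^{1+o(1)}$, if the entries are polynomially bounded integers.
The best general bound known to us was $O(n^{2-1/d})$.
We deduce that a convolution with any log-concave kernel can be computed in almost linear time, with a small relative error in every entry.
Finally, we compute in almost linear time the tight bounds for an expectation over a Wasserstein ball.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{easures} on a regular grid have to be compared in image retrieval \cite{rubner}, supervised learning \cite{frogner} and many other areas \cite{peyre}, and the size of the grid decides which discrepancies can be used.
Auricchio, Codegoni, Gualandi and Zambon \cite{source} proposed the Fourier Discrepancy as a substitute for the Wasserstein distance.
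Its square is the quadratic form of a convolution, so the Fast Fourier Transform (FFT) \cite{cooley} gives its value and its gradient, whatever weights are assigned to the frequencies.
The substitution has a price. From dimension two onwards, no distance that embeds in $L_1$, and hence no Hilbertian one, is equivalent to $W_1$ with constants independent of the grid \cite{naor,gory}.
It is then natural to ask whether the speed of the FFT is available on the transport side, for all the convex costs used in that theory.

On that side the basic operation is the infimal convolution, also called $c$-transform or $(\min,+)$ convolution.
In dimension one, it takes linear time for every convex or concave cost, by the SMAWK algorithm \cite{smawk}.
In higher dimension, the standard fast methods work one coordinate at a time and need a separable cost, such as $|z|^2$ \cite{lucet,felz}.
The transport solvers in \cite{partite,leger} have the same restriction.
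A few special costs can be handled through Voronoi diagrams or range searching.
For a general convex cost on a $d$-dimensional grid with $n$ points, the best method we know of applies SMAWK to every pair of grid lines parallel to one axis, and takes $O(n^{2-1/d})$ steps.
The Legendre transform does not solve the problem, since it only sees the convex envelope of an array; see \cite{zhou} for a recent discussion.

In this paper, we show that $n^{1+o(1)}$ steps suffice for every convex or concave cost, in every fixed dimension.
We assume no separability, smoothness or strict convexity, and the algorithm reads only the table of values of the cost.

The closest earlier result is due to Bringmann and Cassis \cite{cassis}, who treat two one-dimensional sequences that are both nearly convex.
Like them, and like Chan and Lewenstein \cite{chan}, we cover the relevant pairs by blocks with small sumsets.
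Our construction of the cover uses two more classical ideas.
The first is that optimal pairs are determined by their midpoints \cite{minty,mccann}.
The second is the notion of Macbeath region \cite{macbeath,barany}, used for algorithmic purposes in \cite{arya}.
The new ingredient is a rule for merging the Macbeath regions of two pairs with nearby midpoints.

Section \ref{sec:prelim} fixes the notation and collects the tools.
In Section \ref{sec:main}, we prove the main theorem, and we apply it to likelihoods with log-concave noise.
In Section \ref{sec:tight}, we compute the tight bounds for an expectation in terms of the transport cost.
A conjecture on the transport problem with both marginals prescribed ends the paper.

\section{Transforms for Measures on a Grid}\label{sec:prelim}

\subsection{Commonly used transforms}

We fix the dimension $d$; all implied constants depend only on $d$. For $N\ge2$, we set
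\[
G:=\{0,\dots,N-1\}^d,\qquad G':=G-G,\qquad n:=N^d .
\]
Sums and differences of sets are taken elementwise. A \emph{cost} is a function $h:G'\to[0,+\infty]$.

\begin{itemize}
\item The convolution of $u$ and $v$ is $(u*v)(x):=\sum_{y}u(y)v(x-y)$. The FFT computes it in $O(n\log n)$ arithmetic operations.

\item The infimal convolution of $f:G\to\RR\cup\{+\infty\}$ with $h$ is
\[
f^h(x):=\min_{y\in G}\big\{f(y)+h(x-y)\big\},\qquad x\in G .
\]
For probability measures $\mu,\nu$ on $G$, let $\TT_h(\mu,\nu)$ be the minimum of $\sum_{x,y}h(x-y)\pi_{x,y}$ over the plans $\pi$ with marginals $\mu$ and $\nu$. The cost $|z|^p$ gives $W_p^p$. For a finite cost, Kantorovich duality \cite{peyre} reads
\begin{equation}\label{eq:dual}
\TT_h(\mu,\nu)=\max_{f:G\to\RR}\Big\{\sum_x\mu_xf^h(x)-\sum_y\nu_yf(y)\Big\}.
\end{equation}

\item The entropic transform at temperature $\gamma>0$ is
\[
f^h_\gamma(x):=-\gamma\log\sum_{y\in G}e^{-(f(y)+h(x-y))/\gamma}.
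\]
It is the step iterated by the Sinkhorn algorithm \cite{peyre}, and it tends to $f^h$ as $\gamma\to0$.
\end{itemize}

\noindent We write $\kappa(t)$ for any factor of the form $2^{O((\log t)^{2/3})}$.
Such a factor is $t^{o(1)}$, it absorbs powers of $\log t$, and it keeps its form when $t$ is replaced by $t^{O(1)}$.

\subsection{Sumsets and convex bodies}

The FFT enters through the following output-sensitive version, due to Bringmann, Fischer and Nakos.

\begin{theorem}[\cite{bfn}]\label{thm:bfn}
Given non-empty sets $B,Z\subset\{0,\dots,U\}$, their sumset $B+Z$ can be computed deterministically in time $|B+Z|\,(\log U)^{O(1)}$.
\end{theorem}

The same holds for subsets of $\{-U,\dots,U\}^{d+1}$: it suffices to translate them and to read the coordinates as digits in base $4U+1$.

For $S\subset\RR^d$, we write $\#S:=|S\cap\ZZ^d|$. A set $S$ is symmetric if $S=-S$. We need three standard facts, proved in Appendix \ref{app:facts}.

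\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] If $S\subset\RR^d$ is non-empty, compact, convex and symmetric, and $\lambda\ge1$, then $\#(\lambda S)\le(5\lambda)^d\,\#S$.
\item[(b)] If $S\subset S'$ are symmetric convex bodies in an $r$-dimensional space, then $S'\subset r\,\frac{\vol S'}{\vol S}\,S$.
\item[(c)] If a finite set $X\subset\ZZ^{d+1}$ spans an $r$-dimensional space, then $O(|X|)$ arithmetic operations find a basis $v_1,\dots,v_r\in X$ of this space in which all the elements of $X$ have coordinates in $[-2^{r-1},2^{r-1}]$.
\end{enumerate}
\end{lemma}

\section{The Fast Infimal Convolution}\label{sec:main}

In this section, we state the main theorem and reduce it to a problem on three sets of lattice points.
We then show how to split that problem into smaller ones, and we bound the cost of the resulting recursion.
Real-valued data and the entropic transform are treated last.

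\begin{definition}
Let $W\ge2$ and $0\le\Delta\le W$ be integers. A cost $h:G'\to\{0,\dots,W\}\cup\{+\infty\}$ is $\Delta$-convex if there is a convex function $\varphi:\conv G'\to\RR\cup\{+\infty\}$ such that
\[
\varphi\le h\le\varphi+\Delta\qquad\text{on }G'.
\]
It is $\Delta$-concave if the same holds for a concave function $\varphi:\conv G'\to\RR$. When $\Delta=0$, we call $h$ convex or concave.
\end{definition}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $\Delta$, a $\Delta$-convex or $\Delta$-concave cost $h$, and an arbitrary array $f:G\to\{0,\dots,W\}\cup\{+\infty\}$, computes $f^h$ exactly in time
\[
(\Delta+1)\,n\,\kappa(NW).
\]
If $\Delta=0$, it also returns a minimiser $y$ for every $x$ with $f^h(x)<+\infty$.
In particular, for $\Delta=0$ and $W=N^{O(1)}$, the running time is $n^{1+o(1)}$.
\end{theorem}

\begin{remark}
The function $\varphi$ is not part of the input. The exponent of $n$ is optimal, since the output has $n$ entries. With no assumption on $h$, the problem is the general $(\min,+)$ convolution, which has long served as a hardness assumption \cite{cygan}. Our constants are large, and we make no claim about practical speed.
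\end{remark}

\begin{example}
After the rounding in Corollary \ref{cor:real}, the theorem covers $\|z\|^p$ for every norm and every fixed $p\ge1$, with any inverse polynomial accuracy. It also covers the cost that vanishes on a convex body and is infinite outside it. In that case $f^h$ is the minimum of $f$ over a sliding window of arbitrary convex shape.
\end{example}

\subsection{Separated triples}

Let $D:=d+1$, let $e$ be the last coordinate vector of $\RR^D$, and let $\pr:\RR^D\to\RR^d$ delete the last coordinate. Lines parallel to $e$ are called vertical. We set $\tau:=\Delta+4$.

\begin{definition}
A triple $T=(A,B,Z)$ consists of three non-empty subsets of $\ZZ^D\cap[-4NW,4NW]^D$, each with at most three points on any vertical line.
A solution of $T$ is an element $(a,b,z)\in A\times B\times Z$ with $a=b+z$.
The triple is separated if it satisfies one of the conditions
\begin{align}
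(A-B)\cap\big(\conv Z+[\tau,\infty)e\big)&=\emptyset,\label{eq:sepvex}\\
\conv(A-B)\cap\big(Z+[\tau,\infty)e\big)&=\emptyset.\label{eq:sepcave}
\end{align}
We refer to them as the convex case and the concave case.
\end{definition}

A subtriple is obtained by passing to non-empty subsets of $A$, $B$ and $Z$. It inherits \eqref{eq:sepvex} or \eqref{eq:sepcave}.
The \emph{shape} and the \emph{size} of a triple are
\[
P(T):=\conv\big((A-A)\cup(B-B)\cup(Z-Z)\big),\qquad \size(T):=\#\pr P(T).
\]
Each of $A,B,Z$ has at most $3\size(T)$ points. The volume of a shape is always measured in its linear span.

\begin{proposition}\label{prop:reduce}
Computing $f^h$ reduces to one sumset computation on the grid and $O(\log W)$ computations of $A\cap(B+Z)$, for separated triples of size $O(n)$.
\end{proposition}

\begin{proof}
We reveal the data one bit at a time. Let $f_j:=\lfloor2^{-j}f\rfloor$ and $h_j:=\lfloor2^{-j}h\rfloor$, infinite values being preserved, and let $g_j:=(f_j)^{h_j}$.
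All the $g_j$ are finite on the same set, which is found by one sumset computation and which we may assume non-empty. If $2^j>W$, then $g_j=0$ on this set. Moreover,
\[
2g_{j+1}\le g_j\le2g_{j+1}+2 .
\]
Suppose that $g_{j+1}$ is known. Let $A$ consist of the points $(x,2g_{j+1}(x)+i)$ with $g_{j+1}(x)$ finite and $i\in\{0,1,2\}$. Let $B$ and $Z$ be the graphs of the finite values of $f_j$ and $h_j$.
This triple has size $O(n)$, and $(x,g_j(x))$ is the lowest point of $A\cap(B+Z)$ above $x$.

It remains to check the separation. The function $\varphi_j:=2^{-j}\varphi-1$ satisfies $\varphi_j\le h_j\le\varphi_j+\Delta+1$ on $G'$.
For $a=(x,s)\in A$ and $b=(y,f_j(y))\in B$, the last coordinate of $a-b$ is
\[
s-f_j(y)\le g_j(x)+2-f_j(y)\le h_j(x-y)+2\le\varphi_j(x-y)+\tau-1 .
\]
Hence $A-B$ lies in $\{(z,t):t\le\varphi_j(z)+\tau-1\}$, while $Z+[\tau,\infty)e$ lies in $\{(z,t):t\ge\varphi_j(z)+\tau\}$.
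These two subsets of $\RR^D$ are disjoint. If $\varphi$ is convex, the second is convex, and \eqref{eq:sepvex} follows. If $\varphi$ is concave, the first is convex, and \eqref{eq:sepcave} follows.
\end{proof}

\subsection{Geometric properties}

The idea is simplest for a convex cost. Suppose that two minimising pairs $(x,y)$ and $(x',y')$ have the same midpoint. Exchanging $y$ and $y'$ replaces both displacements by their average, and this cannot lower the total cost. Hence the cost is affine between the two displacements.
Since there are only $O(n)$ midpoints, minimising pairs can be numerous only where the cost is affine, and there the FFT applies.
The next result is a quantitative form of this alternative.

\begin{proposition}\label{prop:split}
There is a constant $m_0$ with the following property. Let $m\ge m_0$ be an integer, let $k:=2^{m^2}$, and let $T$ be a separated triple. In time $(k\log(NW))^{O(1)}\size(T)$, one can either certify that $k\tau e\notin P(T)$, or compute a possibly empty list of subtriples $T_i$ such that:
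\begin{enumerate}
\item[(i)] every solution of $T$ is a solution of some $T_i$;
\item[(ii)] $\sum_i\size(T_i)\le2^{O(m)}\size(T)$;
\item[(iii)] for every $i$, either $\dim P(T_i)<\dim P(T)$ or $\vol P(T_i)\le2^{-m^2/2}\vol P(T)$.
\end{enumerate}
\end{proposition}

We first describe the objects used in the proof. Let $P:=P(T)$, let $V$ be its span, and let $r:=\dim V$.
Fix $a_0\in A$, $b_0\in B$ and $z_0\in Z$, and apply Lemma \ref{lem:facts}(c) to $X:=(A-a_0)\cup(B-b_0)\cup(Z-z_0)$.
Since $X\subset P\subset\conv(X-X)$, the parallelepiped $Q:=\{\sum_it_iv_i:|t_i|\le2^r\}$ satisfies
\begin{equation}\label{eq:Q}
P\subset Q\subset D2^DP .
\end{equation}
If $k\tau e\notin Q$, we have the required certificate. From now on, we set $\delta:=1/k$ and assume
\begin{equation}\label{eq:thick}
\tau e\in\delta Q .
\end{equation}
In particular, $e\in V$.

Divide each of $a_0+Q$, $b_0+Q$ and $z_0+Q$ into $(2k)^r$ equal cells, and keep one point of $A$, $B$ or $Z$ from each occupied cell.
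This gives subsets $A^0$, $B^0$, $Z^0$ with at most $(2k)^r$ points each. Every point differs from its representative by a vector of $\delta Q$.

For a pair $p=(a_p,b_p)\in A^0\times B^0$, we write $z_p:=a_p-b_p$. We define a convex set $K$, a class of \emph{candidate} pairs, and a lattice point $s_p$ as follows.
\begin{itemize}
\item In the convex case, $K:=\conv Z^0+4\delta Q+[0,\infty)e$. The pair $p$ is a candidate if $z_p$ lies in the relative interior of $K$, and $s_p:=a_p+b_p$.
\item In the concave case, $K:=\conv(A^0-B^0)+\delta Q-[0,\infty)e$. The pair $p$ is a candidate if $z_p\in Z^0+3\delta Q$, and $s_p:=a_p-b_p$.
\end{itemize}
To each candidate, we associate its truncated Macbeath region and its \emph{footprint},
\[
M_p:=\{w\in Q:\ z_p+w\in K,\ z_p-w\in K\},\qquad F_p:=\pr\big(s_p+\tfrac12M_p\big).
\]
The set $M_p$ is a symmetric convex body in $V$. For $\lambda\ge1$, we also define the block
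\[
\beta_\lambda(p):=(a_p+\lambda M_p)\times(b_p+\lambda M_p).
\]

If $(a,b,z)$ is a solution and $p$ is the pair of representatives of $a$ and $b$, then $z_p\in Z^0+3\delta Q$. In both cases, it follows that $p$ is a candidate and that
\begin{equation}\label{eq:start}
\delta Q\subset M_p,\qquad (a,b)\in\beta_1(p).
\end{equation}

The separation is used only in the next lemma.

\begin{lemma}\label{lem:thin}
Every candidate satisfies $\vol M_p\le5r\delta\vol Q$.
\end{lemma}

\begin{proof}
In the convex case, let $K_1:=\conv Z^0+[\tau,\infty)e$ and $\zeta:=z_p$.
In the concave case, let $K_1:=\conv(A^0-B^0)-[0,\infty)e$ and $\zeta:=z+\tau e$, where $z\in Z^0$ is such that $z_p\in z+3\delta Q$.
The closed convex set $K_1-\zeta$ lies in $V$, and it does not contain the origin, by \eqref{eq:sepvex} or \eqref{eq:sepcave}. Hence some linear functional $\ell\ne0$ on $V$ is negative on it.
By \eqref{eq:thick}, in both cases,
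\[
M_p\subset K-z_p\subset(K_1-\zeta)+5\delta Q .
\]
Since $M_p$ is symmetric, $|\ell|\le5\delta\max_Q\ell$ on $M_p$.

Choose coordinates in which $Q=[-1,1]^r$. Then $\max_Q\ell\le r|\ell_i|$, where $\ell_i$ is a coefficient of $\ell$ of largest modulus. Thus every line in the $i$-th direction meets $M_p$ in a segment of length at most $10r\delta$, and the bound follows from Fubini's theorem.
\end{proof}

\begin{definition}
A candidate $o$ absorbs a candidate $p$ if
\[
M_p\subset4M_o,\qquad a_p-a_o\in4M_o,\qquad b_p-b_o\in4M_o .
\]
\end{definition}

Every candidate absorbs itself. If $o$ absorbs $p$, then
\begin{equation}\label{eq:blocks}
\beta_\lambda(p)\subset\beta_{8\lambda}(o)\qquad\text{for all }\lambda\ge1 .
\end{equation}

\begin{lemma}\label{lem:merge}
If the footprints of two candidates intersect, then some candidate absorbs both.
\end{lemma}

\begin{proof}
We start with a criterion. Let $o$ and $p$ be candidates such that
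\begin{equation}\label{eq:crit}
z_o=\tfrac14z_p+\tfrac34c\ \text{ for some }c\in K,\qquad a_o-b_p\in K,\qquad a_p-b_o\in K .
\end{equation}
We claim that $o$ absorbs $p$. By the first condition, $z_p+w\in K$ implies $z_o+\frac14w\in K$. This gives $M_p\subset4M_o$.
Now let $w$ be $a_o-a_p$ or $b_p-b_o$, so that $w\in Q$. The points $z_p+w$ and $z_o-w$ are $a_o-b_p$ and $a_p-b_o$, in some order, hence they lie in $K$.
Therefore $z_o+\frac14w\in K$ by the implication above, and $z_o-\frac14w\in K$ by convexity. Thus $w\in4M_o$, and the claim is proved.

Let $F_p\cap F_q\ne\emptyset$. Since the Macbeath regions are symmetric, there are $u\in\frac12M_p$ and $u'\in\frac12M_q$ such that $s_p-s_q-u-u'$ is vertical.

In the convex case, after exchanging $p$ and $q$ if necessary, we may write $s_p-s_q=u+u'+te$ with $t\ge0$. Let $o:=(a_p,b_q)$. From $2z_o=z_p+z_q+(s_p-s_q)$, we obtain
\[
4z_o=z_p+z_q+(z_p+2u+2te)+(z_q+2u').
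\]
The four summands lie in $K$, and $z_p$ lies in its relative interior. Hence $o$ is a candidate, and the first condition in \eqref{eq:crit} holds for both $p$ and $q$.
The other two conditions hold because $o$ shares an endpoint with $p$ and with $q$, so the differences involved are $z_o$, $z_p$ and $z_q$.

In the concave case, again after a possible exchange, we may write $z_q=z_p+u+u'-te$ with $t\ge0$. Then
\[
4z_q=z_p+z_q+(z_p+2u-2te)+(z_q+2u'),
\]
and the four summands lie in $K$. Since $A^0-B^0\subset K$, condition \eqref{eq:crit} holds with $o:=q$. Thus $q$ absorbs both $p$ and itself.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
Call a candidate $p$ \emph{saturated} if every candidate $o$ that absorbs it has $\vol M_o\le2^m\vol M_p$.
Choose greedily a maximal family $\FF$ of saturated candidates with pairwise disjoint footprints. Let
\[
\rho:=D4^D2^m,\qquad \Lambda:=8^{Dm+1}\rho=2^{O(m)} .
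\]
For $q\in\FF$, define
\[
T_q:=\Big(A\cap(a_q+\Lambda M_q),\ B\cap(b_q+\Lambda M_q),\ Z\cap(z_q+2\Lambda M_q)\Big),
\]
and discard it if one of the three sets is empty. Notice that
\begin{equation}\label{eq:child}
P(T_q)\subset4\Lambda M_q .
\end{equation}

\emph{Proof of (i).} Let $(a,b,z)$ be a solution, and start from the candidate $p$ in \eqref{eq:start}.
As long as the current candidate is not saturated, replace it by one that absorbs it and whose Macbeath region has more than $2^m$ times its volume.
The volume starts from at least $2^{-m^2r}\vol Q$ and never exceeds $\vol Q$. Hence we reach a saturated candidate $p^*$ in at most $Dm$ steps.

By maximality, $F_{p^*}$ meets $F_q$ for some $q\in\FF$. By Lemma \ref{lem:merge}, some candidate $o$ absorbs both $p^*$ and $q$, and \eqref{eq:blocks} gives
\[
(a,b)\in\beta_\lambda(o),\qquad \lambda:=8^{Dm+1}.
\]
Since $q$ is saturated, $\vol(4M_o)\le4^D2^m\vol M_q$. As $M_q\subset4M_o$, Lemma \ref{lem:facts}(b) yields the reverse inclusion $4M_o\subset\rho M_q$.
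Thus $a-a_q$ and $b-b_q$ lie in $(\lambda+4)M_o\subset\Lambda M_q$, and $z-z_q\in2\Lambda M_q$. So $(a,b,z)$ is a solution of $T_q$.

\emph{Proof of (ii).} The footprint $F_q$ is a translate of $\frac12\pr M_q$ by a lattice vector. By \eqref{eq:child} and Lemma \ref{lem:facts}(a),
\[
\size(T_q)\le(40\Lambda)^d\,\#F_q .
\]
The footprints of the members of $\FF$ are disjoint, and they all lie in one lattice translate of $3\pr Q$. By \eqref{eq:Q} and Lemma \ref{lem:facts}(a),
\[
\sum_{q\in\FF}\#F_q\le\#(3\pr Q)\le(15D2^D)^d\size(T).
\]

\emph{Proof of (iii).} If $P(T_q)$ has dimension $r$, then \eqref{eq:child}, Lemma \ref{lem:thin} and \eqref{eq:Q} give
\[
\vol P(T_q)\le(4\Lambda)^r\cdot5r\,2^{-m^2}\cdot(D2^D)^r\vol P=2^{O(m)-m^2}\vol P .
\]
This is at most $2^{-m^2/2}\vol P$ if $m_0$ is large enough.

\emph{Running time.} The parallelepiped and the representatives are found with a bounded number of passes over $T$.
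There are $k^{O(1)}$ candidates. The sets $K$, $M_p$ and $F_p$ are rational polyhedra with $k^{O(1)}$ faces in a space of fixed dimension.
Their inequalities, inclusions, intersections and volume ratios are therefore computed exactly in time $(k\log(NW))^{O(1)}$.
Finally, the subtriples are formed by testing every point of $T$ against every $q\in\FF$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:reduce}, it suffices to compute $A\cap(B+Z)$ for a separated triple of size $O(n)$. Let
\[
m:=\max\big\{m_0,\lceil(\log(NW))^{1/3}\rceil\big\},
\]
and apply Proposition \ref{prop:split} recursively. A triple for which the certificate $k\tau e\notin P(T)$ is returned is called \emph{flat}, and it is not split further.

We first bound the depth of the recursion. A shape of dimension $r\ge1$ contains $r$ linearly independent integer vectors and their opposites, so its volume is at least $2^r/r!$. Its volume is also at most $(NW)^{O(1)}=2^{O(m^3)}$.
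Along a branch, the shapes are nested, so the dimension drops at most $D$ times. By (iii), each dimension lasts for $O(m)$ steps, and triples of dimension zero are flat. Hence the depth is $O(m)$.

By (ii), the total size grows by a factor $2^{O(m)}$ per level. The sizes of all the triples in the recursion thus add up to $2^{O(m^2)}n$, and the recursion takes time $2^{O(m^2)}n$.

Let $T'=(A',B',Z')$ be a flat triple with shape $P'$. The set $B'+Z'$ lies in a lattice translate of $2P'$.
Two points of $2P'$ on the same vertical line differ by a vector $te\in4P'$, which forces $|t|<4k\tau$. Therefore
\[
|B'+Z'|\le4k\tau\,\#(2\pr P')\le4\cdot10^d\,k\tau\size(T').
\]
We compute $B'+Z'$ by Theorem \ref{thm:bfn} and intersect it with $A'$. By (i), the union of these intersections over all the flat triples is exactly $A\cap(B+Z)$.
The total time is $\tau\,2^{O(m^2)}n=(\Delta+1)\,n\,\kappa(NW)$.

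To obtain the minimisers when $\Delta=0$, fix a bijection $\iota:G\to\{0,\dots,n-1\}$, and run the algorithm on the array $nf+\iota$ and the cost $nh$, which is still convex or concave.
Dividing the output at $x$ by $n$ gives $f^h(x)$ as the quotient and the index of a minimiser as the remainder.
\end{proof}

For real data, we assume that the infinite entries are marked and that the finite ones can be read to any number of digits.

\begin{corollary}\label{cor:real}
Let $\varphi:\RR^d\to\RR\cup\{+\infty\}$ be convex and let $f$ be arbitrary. Suppose that their finite values on $G'$ and $G$ lie in $[0,R]$, with $R\ge1$, and let $\varepsilon\in(0,1)$.
Then $f^\varphi$ can be computed with error at most $\varepsilon$, together with $\varepsilon$-minimisers, in time $n\,\kappa(NR/\varepsilon)$.
\end{corollary}

\begin{proof}
Let $\lambda:=\lceil(4+2dN^2)/\varepsilon\rceil$. Round the finite values to integers $\tilde f$ and $\tilde h$ such that
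\[
0\le\tilde f-\lambda f\le2,\qquad 0\le\tilde h(z)-\lambda\varphi(z)-2|z|^2\le2 .
\]
Suppose that $z\in G'$ is a convex combination $\sum_it_iz_i$ of other points of $G'$ at which $\tilde h$ is finite. Then $\varphi(z)$ is finite and, since $|z_i-z|\ge1$,
\[
\sum_it_i\tilde h(z_i)\ge\lambda\varphi(z)+2|z|^2+2\sum_it_i|z_i-z|^2\ge\tilde h(z).
\]
So $\tilde h$ agrees on $G'$ with its convex envelope, and Theorem \ref{thm:main} applies with $\Delta=0$.
After division by $\lambda$, each sum $\tilde f(y)+\tilde h(x-y)$ exceeds $f(y)+\varphi(x-y)$ by an amount in $[0,\varepsilon]$.
\end{proof}

\subsection{Statistical interpretation}

Consider an observation $x=y+z$, where the signal $y$ has an arbitrary prior proportional to $e^{-f}$, and the independent noise $z$ has a log-concave law proportional to $e^{-\varphi}$.
The minimiser in $f^\varphi(x)$ is the maximum a posteriori estimate of $y$. Up to a constant, $f_1^\varphi(x)$ is the negative log-likelihood of $x$.

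The likelihood is an ordinary convolution, and so is the Sinkhorn step \cite{solomon}.
However, the rounding error of the FFT is proportional to the largest entries, while the logarithm requires a small relative error in each entry.
For data of range $R$ at temperature $\gamma$, a direct FFT needs about $R/\gamma$ digits; see \cite{schmitzer} for the instability at low temperature.
Since $f$ is arbitrary in Theorem \ref{thm:main}, we can perturb it at random and avoid this loss, using Cohen's estimator based on exponential minima \cite{cohen}.

\begin{theorem}
Under the assumptions of Corollary \ref{cor:real}, let $\gamma\in(0,1]$. A randomised algorithm computes all the values of $f^\varphi_\gamma$ with error at most $\gamma\varepsilon$, with probability at least $1-1/n$, in time
\[
\varepsilon^{-2}\,n\,\kappa\Big(\frac{NR}{\gamma\varepsilon}\Big).
\]
Equivalently, it computes every entry of $e^{-f/\gamma}*e^{-\varphi/\gamma}$ on $G$ within a factor $e^{\pm\varepsilon}$.
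\end{theorem}

\begin{proof}
Dividing the data by $\gamma$, we may take $\gamma=1$. Let $s:=\lceil C\varepsilon^{-2}\log n\rceil$, with $C$ large. Draw independent standard exponential variables $\xi_i(y)$, for $i\le s$ and $y\in G$, and let $U_i:=(f+\log\xi_i)^\varphi$.
If $f_1^\varphi(x)$ is infinite, so is every $U_i(x)$. Otherwise, $e^{U_i(x)}$ is a minimum of independent exponential variables, hence it is exponential with mean $\exp f_1^\varphi(x)$.
By the Chernoff bound and a union bound, with probability at least $1-1/(2n)$,
\[
\Big|\log\Big(\frac1s\sum_{i=1}^se^{U_i(x)}\Big)-f_1^\varphi(x)\Big|\le\frac\varepsilon2\qquad\text{for all such }x .
\]
With probability at least $1-1/(2n)$, we also have $|\log\xi_i(y)|\le\log(4sn^2)$ for all $i$ and $y$; the algorithm stops if this fails.
After adding a constant to the arrays, Corollary \ref{cor:real} gives each $U_i$ with error $\varepsilon/4$. The logarithm of the average is then evaluated with error $\varepsilon/4$, by factoring out its largest term.
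\end{proof}

\section{Tight Bounds}\label{sec:tight}

The tight bounds in \cite{source} describe the range of the Fourier Discrepancy at a given Total Variation distance.
Here we consider the range of an expectation within a given transport cost. For a probability measure $\mu$, an array $f$ and $\theta\ge0$, let
\[
C_L(\theta):=\min_{\nu:\,\TT_h(\mu,\nu)\le\theta}\ \sum_y\nu_yf(y),\qquad
C_U(\theta):=\max_{\nu:\,\TT_h(\mu,\nu)\le\theta}\ \sum_y\nu_yf(y).
\]
These are linear programs in $n^2$ variables, and they are the basic problems of distributionally robust optimisation. Their Lagrangian reduction to infimal convolutions is well known \cite{blanchet}. Together with Theorem \ref{thm:main}, it gives the following result.

\begin{theorem}
Let $f$ and $h$ take values in $\{0,\dots,W\}$, with $h$ convex and $h(0)=0$. Suppose that the masses $\mu_x$ and the level $\theta\in[0,W]$ are multiples of $1/W$.
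Then $C_L(\theta)$ and $C_U(\theta)$, together with measures attaining them, can be computed exactly in time $n\,\kappa(NW)$.
\end{theorem}

\begin{proof}
Replacing $f$ by $W-f$ exchanges the two problems, so we only consider $C_L$.
For $\lambda>0$, let $\pi_\lambda$ be a plan that moves each mass $\mu_x$ to a minimiser of $f(y)+\lambda h(x-y)$, and let $t(\lambda)$ be its transport cost.
Among the plans with first marginal $\mu$, it minimises
\begin{equation}\label{eq:lagr}
\sum_{x,y}\pi_{x,y}\big(f(y)+\lambda h(x-y)\big).
\end{equation}
We use only the values $\lambda_j:=j/(2W^2)$, for $1\le j\le2W^2(W+1)$. Theorem \ref{thm:main}, applied to $2W^2f$ and $jh$, computes $\pi_{\lambda_j}$ in time $n\,\kappa(NW)$.

Since $\lambda_1W<1$, the plan $\pi_{\lambda_1}$ sends all the mass to minimisers of $f$. If $t(\lambda_1)\le\theta$, we are done.
Otherwise, observe that $t(W+1)=0$, by comparison with the choice $y=x$. Hence $O(\log W)$ steps of bisection find an index $j$ with
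\[
t(\lambda_j)>\theta\ge t(\lambda_{j+1}).
\]
Two of the affine functions $\lambda\mapsto f(y)+\lambda h(x-y)$ with different slopes cross at a fraction with denominator at most $W$. Distinct fractions of this kind differ by at least $W^{-2}$, so $[\lambda_j,\lambda_{j+1}]$ contains at most one of them.
Let $\lambda^*$ be that fraction, or any point of the interval if there is none. Then $\pi_{\lambda_j}$ and $\pi_{\lambda_{j+1}}$ both minimise \eqref{eq:lagr} for $\lambda=\lambda^*$.

Let $\pi$ be their convex combination with transport cost exactly $\theta$. It also minimises \eqref{eq:lagr} for $\lambda=\lambda^*$. Hence no plan with first marginal $\mu$ and cost at most $\theta$ gives a smaller expectation of $f$, and the second marginal of $\pi$ attains $C_L(\theta)$.
\end{proof}

When both marginals are prescribed, Theorem \ref{thm:main} evaluates the objective in \eqref{eq:dual} and a supergradient, and it checks a proposed optimal pair of a sparse plan and a potential, all in almost linear time.
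It does not find the optimal potential. For the quadratic cost, the whole problem can be solved in time $n^{1+1/d+o(1)}$ \cite{partite,phillips}. We leave the general case open.

\begin{conjecture}
Let $W=N^{O(1)}$. For every convex cost $h$ and all probability measures $\mu,\nu$ whose masses are multiples of $1/W$, the value $\TT_h(\mu,\nu)$ can be computed exactly in time $n^{1+o(1)}$.
\end{conjecture}

\appendices

\section{Proof of Lemma \ref{lem:facts}}\label{app:facts}

\begin{proof}
(a) We work in the span of $S$. Take a maximal family of disjoint translates of $\frac14S$ with centres in $\lambda S$. They lie in $(\lambda+\frac14)S$, so there are at most $(4\lambda+1)^d\le(5\lambda)^d$ of them.
By maximality, the translates of $\frac12S$ with the same centres cover $\lambda S$. Each contains at most $\#S$ lattice points, because the differences of its points lie in $S$.

(b) Let $w\in S'$ have norm $\lambda$ in the norm with unit ball $S$. Choose a linear functional $\ell$ with $|\ell|\le1$ on $S$ and $\ell(w)=\lambda$, and use it as the first coordinate.
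Let $\sigma$ be the $(r-1)$-dimensional volume of $S\cap\{\ell=0\}$. By Brunn's theorem and symmetry, this is the largest of the parallel sections, so $\vol S\le2\sigma$.
The body $S'$ contains the two cones over this section with apexes $\pm w$. Hence
\[
\vol S'\ge\frac{2\lambda\sigma}{r}\ge\frac\lambda r\vol S .
\]

(c) Choose $v_i\in X$ as far as possible from the span of $v_1,\dots,v_{i-1}$, and let $v_i^*$ be its component orthogonal to that span. Then $|\langle v,v_i^*\rangle|\le|v_i^*|^2$ for all $v\in X$.
For $v=\sum_jt_jv_j\in X$, we have
\[
t_i|v_i^*|^2=\langle v,v_i^*\rangle-\sum_{j>i}t_j\langle v_j,v_i^*\rangle .
\]
Thus $|t_i|\le1+\sum_{j>i}|t_j|$, and backward induction gives $|t_i|\le2^{r-i}$.
\end{proof}

\end{document}
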